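\documentclass[11pt,reqno]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\tR}{\tilde R}
\newcommand{\U}{\Upsilon}
\newcommand{\ve}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Qp}{\mathbb Q_{>0}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Base capacity and investment exercise boundary with a scrap value:\\
a correction and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\footnotesize{\bf Abstract.}
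This paper revisits the finite horizon irreversible investment problem with scrap value studied by Chiarolla. Her main theorem asserts that, for deterministic coefficients and under extra convexity and drift conditions, the base capacity $l^\star_y$ attached to an initial capacity $y>0$ equals the investment exercise boundary $\hat y$. We show that this is false as stated, and we give a short proof of a corrected statement. For deterministic coefficients and a strictly concave profit satisfying the Inada condition, and without the extra conditions, one has $l^\star_0=\hat y$ and $l^\star_y\le\hat y$, with equality whenever the uncontrolled capacity is at most $\hat y$. This is enough to recover the optimal policy and the integral equation characterizing $\hat y$. The Bank and El Karoui Representation Theorem is not used. The scrap value is treated as a unit mass at the terminal time, and the base capacity equation is obtained from a telescoping sum over optimal stopping times.\par}

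\bigskip

\section{Introduction}

This paper concerns two descriptions of the level at which a firm should expand its capacity when investment is irreversible, the horizon $T$ is finite, and the plant has a scrap value $G$ at time $T$. The first is the {\em investment exercise boundary} $\hat y(t)$. For deterministic coefficients, this is the free boundary of the problem of when to buy one more unit of capacity (cf.\ \cite{BK}, \cite{ChF}). The second is the {\em base capacity} of Riedel and Su \cite{RS}, which solves a backward equation of the type introduced by Bank and El Karoui \cite{BElK}. Without scrap value the two were identified by Chiarolla and Ferrari \cite{ChF} and, in an infinite horizon diffusion model, by Ferrari \cite{F}.

The scrap value was brought into this comparison by Chiarolla \cite{Ch}. Write $C^o(t)$ for what remains at time $t$ of one unit of initial capacity, $D(t)$ for its discounted value, $p(t,c)$ for the marginal profit at capacity $c$, and $1/f_C(t)$ for the price of capacity. The base capacity $l^\star_y$ of a firm with initial capacity $y$ is the solution $l$ of
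\begin{equation}\label{intro-eq}
E\bigg\{\int_\sigma^T D(t)\,p\big(t,C^o(t)M_\sigma(t)\big)\,dt
+D(T)\,G'\big(C^o(T)[M_\sigma(T)\vee y]\big)\,\bigg|\,\cF_\sigma\bigg\}
=\frac{D(\sigma)}{f_C(\sigma)}
\end{equation}
on $\{\sigma<T\}$, for all stopping times $\sigma$, where
\begin{equation}\label{M}
M_\sigma(t):=\sup_{\sigma\le u<t}\frac{l(u)}{C^o(u)}
\end{equation}
(cf.\ \cite{Ch}, Corollary 3.6). The main result of \cite{Ch}, Theorem 5.1, states that $l^\star_y(t)=\hat y(t)$ a.s.\ for $y>0$ and $t<T$. It assumes deterministic coefficients, the Inada condition, a strictly decreasing $G'$ and, in the notation of Section~\ref{model},
\begin{equation}\label{extra}
\tR_C \text{ and } G' \text{ convex in } C,\qquad \|\sigma_C\|^2\le\mu_C,\qquad
f_C\in C^1 \text{ with } \mu_C+\mu_F\le -f_C'/f_C .
\end{equation}

{\em That statement is false, so what we prove is a corrected version.} Example~\ref{example} satisfies all its hypotheses and has $\hat y(0)=1$ and $l_2^\star(0)=9/16$. Proposition~\ref{always} shows that under those hypotheses the identity fails, at some time, for every $y>0$. The correct relation is given in Theorem~\ref{main}. For deterministic coefficients, under the standing assumptions of Section~\ref{model} and without (\ref{extra}),
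\[
l^\star_0=\hat y,\qquad l^\star_y\le\hat y,\qquad
l^\star_y(t)=\hat y(t)\ \text{ whenever }\ yC^o(t)\le\hat y(t).
\]
The two curves can therefore differ only while both lie below the firm's capacity, and the uses made of the identity in \cite{Ch} survive. The optimal policy tracks $\hat y$, and $\hat y$ is the unique upper right-continuous solution of an integral equation. It is strictly positive if $f_C$ is Lipschitz, in particular under (\ref{extra}).

The argument in \cite{Ch} extends the time axis to $[0,\infty)$, applies the Representation Theorem there, and compares the two curves through a study of the monotonicity of $\hat y$. None of these steps is needed here. We place a unit mass at $T$, so that the scrap value becomes part of the running profit. We then compare the optimal stopping times of two neighbouring capacity levels and add the resulting inequalities, which gives (\ref{intro-eq}). The identification follows because $y$ does not appear in the stopping problems of the levels $z\ge y$. Besides standard stochastic calculus, we use only the classical facts recalled in the Appendix. The monotonicity of $\hat y$ and the continuity of the optimal control, also discussed in \cite{Ch}, are neither used nor addressed.

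Several ingredients come from earlier work. The family of stopping problems and the threshold formula (\ref{lambda}) are those of \cite{BElK}. Our telescoping sum is a discrete substitute for the differentiation with respect to the level used there and, for Gittins indices, by Whittle \cite{W}. It requires only countably many Snell envelopes and no regularity of them in the level. Representations with atoms are treated in great generality by Bank and Besslich \cite{BB} by means of divided stopping times, which we do not need because our only jump has the favourable sign. Lemma~\ref{value} is the level crossing principle of Bank and F\"ollmer \cite{BF}, Theorem 2 (see also \cite{Bay}, Theorem 2.1). The decomposition by levels in Theorem~\ref{control} is that of Baldursson and Karatzas \cite{BK}. Lemma~\ref{markov} and Theorem~\ref{main}(i) follow the plan of \cite{ChF}, Section 5.

Section~\ref{model} describes the model. Section~\ref{base} constructs the base capacity and the optimal investment for random coefficients. Section~\ref{det} introduces the boundary $\hat y$ for deterministic coefficients. Section~\ref{unify} contains the identification and the counterexample. Appendix~\ref{app} states the quoted results.

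\section{The Model}\label{model}

We work in the setting of \cite{Ch}, Section 2. The filtration $\{\cF_t\}_{t\in[0,T]}$ is the augmented filtration of an $n$-dimensional Brownian motion $W$, and $\U$ is the set of its stopping times with values in $[0,T]$. The data are the depreciation rate $\mu_C$, the volatility $\sigma_C$, the discount rate $\mu_F$, the conversion factor $f_C$, the wage $w$ and the interest rate $r$.

\medskip\noindent{\bf Assumption-[C]} The processes $\mu_C\ge0$, $\mu_F\ge0$ and $\sigma_C$ are bounded, measurable and adapted. The processes $f_C,w,r$ are continuous and adapted, $0<k_f\le f_C\le\kappa_f$, and $(w,r)$ takes values in a compact rectangle $B\subset(0,\infty)^2$.

\medskip
The production function $R$ enters only through the reduced production function
\[
\tR(C,w,r):=\max_{0\le L\le\kappa_L,\ 0\le K\le\kappa_K}\,[R(C,L,K)-wL-rK],
\]
so we assume directly the properties of $\tR$ with which \cite{Ch} works.

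\medskip\noindent{\bf Assumption-[R]} The function $\tR:[0,\infty)\times B\to[0,\infty)$ is continuous. In $C$ it is non-decreasing, strictly concave, and differentiable on $(0,\infty)$. For each $\ve>0$ there is $\kappa_\ve<\infty$ with $\tR\le\kappa_\ve+\ve C$.

\medskip\noindent{\bf Assumption-[I]} $\lim_{C\downarrow0}\tR_C(C,w,r)=+\infty$ for all $(w,r)\in B$.

\medskip\noindent{\bf Assumption-[G]} The function $G:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and $C^1$, with $G'(0)f_C(T)\le1$ a.s.\ and $\kappa_fG'(\infty)<1$.

\medskip
{\em These four assumptions are in force throughout.} The last inequality covers both growth conditions on $G$ allowed in \cite{Ch}. By concavity, $\tR_C$ is jointly continuous on $(0,\infty)\times B$. We set $p(t,c):=\tR_C(c,w(t),r(t))$ and
\[
C^o(t):=\exp\Big\{\int_0^t\sigma_C^\top dW-\int_0^t\big(\mu_C+\tfrac12\|\sigma_C\|^2\big)du\Big\},
\qquad D(t):=e^{-\int_0^t\mu_F\,du}\,C^o(t).
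\]
Then $D$ is a positive continuous supermartingale, and $\sup D$ and $\sup(1/D)$ have moments of all orders.

Let $\cS$ be the set of finite, non-decreasing, left-continuous, adapted processes $\nu$ with $\nu(0)=0$. Starting from $y>0$, the investment plan $\nu\in\cS$ produces the capacity
\[
C^y(t;\nu)=C^o(t)[y+\overline\nu(t)],\qquad
\overline\nu(t):=\int_{[0,t)}\frac{f_C(u)}{C^o(u)}\,d\nu(u).
\]
The firm maximizes over $\cS$ the functional
\begin{align*}
\cJ_y(\nu):=E\bigg\{&\int_0^Te^{-\int_0^t\mu_F\,du}\,\tR(C^y(t;\nu),w(t),r(t))\,dt\\
&+e^{-\int_0^T\mu_F\,du}\,G(C^y(T;\nu))-\int_{[0,T)}e^{-\int_0^t\mu_F\,du}\,d\nu(t)\bigg\},
\end{align*}
where plans of infinite expected cost are given the value $-\infty$.

To treat profit and scrap value together, let $m(dt):=dt+\delta_T(dt)$ on $[0,T]$ and, for $y\ge0$ and $z>0$,
\begin{equation}\label{Xh}
X(t):=\frac{D(t)}{f_C(t)}\ind_{\{t<T\}},\qquad
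h_y(t,z):=\begin{cases}D(t)\,p(t,zC^o(t)),&t<T,\\[2pt]
D(T)\,G'\big((z\vee y)C^o(T)\big),&t=T.\end{cases}
\end{equation}
As a function of $z$, $h_y$ is nonnegative, continuous and non-increasing, and we extend it to $z\in[0,\infty]$ by limits. For $t<T$ it is strictly decreasing and $h_y(t,0)=\infty$. Moreover
\begin{equation}\label{hy}
h_y(\cdot,z)\le h_0(\cdot,z),\qquad\text{with equality if } z\ge y .
\end{equation}
The next estimate provides the integrability needed in Section~\ref{base}.

\begin{lemma}\label{estimate}
There are $\beta<1$ and a non-increasing integrable function $\phi:(0,\infty)\to[0,\infty)$ such that
\[
E\int_{(\tau,T]}h_y(t,z)\,m(dt)\le\phi(z)+\beta\,EX(\tau)\qquad\text{for all } y\ge0,\ z>0,\ \tau\in\U .
\]
\end{lemma}

\begin{proof}
Choose $\ve>0$ and $\gamma>G'(\infty)$ with $\beta:=\kappa_f(\ve T+\gamma)<1$. Put $\alpha(t):=\ve$ for $t<T$, $\alpha(T):=\gamma$, and
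\[
\phi(z):=E\int_{(0,T]}[h_0(t,z)-\alpha(t)D(t)]^+\,m(dt).
\]
Substituting $c=zC^o(t)$ and using concavity, we see that $\int_0^\infty[h_0(t,z)-\alpha(t)D(t)]^+dz$ is at most $\kappa_\ve$ for $t<T$, and at most $\sup_c[G(c)-\gamma c]<\infty$ for $t=T$. So $\phi$ is integrable and, being non-increasing, finite. It remains to integrate the bound
\[
E\{D(t)\ind_{\{\tau<t\}}\}\le E\{D(\tau)\ind_{\{\tau<t\}}\}\le\kappa_f\,EX(\tau)
\]
against $\alpha(t)\,m(dt)$ and to use (\ref{hy}).
\end{proof}

\section{Solving for the base capacity by a telescoping sum}\label{base}

Fix $y\ge0$; we drop the index $y$ where no confusion can arise. In the notation (\ref{M}) and (\ref{Xh}), equation (\ref{intro-eq}) reads
\begin{equation}\label{rep}
X(\sigma)=E\bigg\{\int_{(\sigma,T]}h_y(t,M_\sigma(t))\,m(dt)\,\bigg|\,\cF_\sigma\bigg\},\qquad\sigma\in\U .
\end{equation}
By a {\em solution} we mean an optional process $l$ on $[0,T)$, with values in $[0,\infty)$, that satisfies (\ref{rep}) and is upper right-continuous, i.e.\ $\limsup_{u\downarrow t}l(u)\le l(t)$ for all $t$.

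The cost of postponing until time $t$ the purchase of the unit of capacity at level $z>0$ is
\[
\eta^z(t):=\int_{(0,t]}h_y(u,z)\,m(du)+X(t).
\]
Its supremum is integrable by Lemma~\ref{estimate}. It is continuous on $[0,T)$, and its jump at $T$ is at most $D(T)[G'(0)-1/f_C(T)]\le0$. Theorem~\ref{snell} therefore provides a right-continuous adapted process $\Gamma^z=\Gamma^z_y\le X$, with $\Gamma^z(T)=X(T)=0$, such that
\begin{equation}\label{Gamma}
\Gamma^z_y(\sigma)=\essinf_{\tau\in\U,\ \tau\ge\sigma}
E\bigg\{\int_{(\sigma,\tau]}h_y(t,z)\,m(dt)+X(\tau)\,\bigg|\,\cF_\sigma\bigg\},\qquad\sigma\in\U .
\end{equation}
The infimum is attained at the first time $t\ge\sigma$ with $\Gamma^z(t)=X(t)$. Outside one null set, $\Gamma^b\le\Gamma^a$ on $[0,T]$ for all positive rationals $a<b$. With $\sup\emptyset:=0$, define
\begin{equation}\label{lambda}
\lambda_y(t):=\sup\{z\in\Qp:\Gamma^z_y(t)=X(t)\},\qquad
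l^\star_y(t):=C^o(t)\lambda_y(t),\qquad t\in[0,T).
\end{equation}

\begin{proposition}\label{existence}
The process $l^\star_y$ is a solution of {\rm(\ref{rep})}, and almost all its paths are bounded.
\end{proposition}

\begin{proof}
The process $\lambda$ is a countable supremum of optional processes, hence optional. If $\lambda(t)<z\in\Qp$, then $\Gamma^z<X$ at $t$, hence on a right neighbourhood of $t$, and there $\lambda\le z$. So $\lambda$ is upper right-continuous.

Fix $\sigma\in\U$ and write $M(t):=\sup_{\sigma\le u<t}\lambda(u)$. For $z\in\Qp$ let
\[
\tau_z:=\inf\{t\ge\sigma:\Gamma^z(t)=X(t)\}.
\]
These times increase with $z$, and $\Gamma^z(\tau_z)=X(\tau_z)$. Let $a<b$ be positive rationals. We have $\lambda(\tau_a)\ge a$ if $\tau_a<T$, and $\lambda\le b$ on $[\sigma,\tau_b)$. Thus
\begin{equation}\label{between}
a\le M(t)\le b\qquad\text{for } t\in(\tau_a,\tau_b].
\end{equation}
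Starting from $\tau_a$, the time $\tau_b$ is optimal at level $b$ and admissible at level $a$. Hence $\Gamma^b(\tau_a)\le X(\tau_a)=\Gamma^a(\tau_a)$ gives, with $E_\sigma:=E\{\,\cdot\,|\cF_\sigma\}$,
\begin{equation}\label{sandwich}
E_\sigma\int_{(\tau_a,\tau_b]}h(t,b)\,m(dt)\ \le\ E_\sigma\{X(\tau_a)-X(\tau_b)\}\ \le\
E_\sigma\int_{(\tau_a,\tau_b]}h(t,a)\,m(dt).
\end{equation}
Cut $[a,b]$ into equal intervals of length $\delta$, apply (\ref{sandwich}) to each of them, and add. The middle terms telescope. By (\ref{between}), the integrands on both sides lie between $h(t,M(t)+\delta)$ and $h(t,(M(t)-\delta)\vee a)$. They are dominated by $h(t,a)$, so letting $\delta\to0$ yields
\begin{equation}\label{ab}
E_\sigma\{X(\tau_a)-X(\tau_b)\}=E_\sigma\int_{(\tau_a,\tau_b]}h(t,M(t))\,m(dt).
\end{equation}

It remains to let $a\downarrow0$ and $b\uparrow\infty$. The limit $\tau_{0+}:=\lim_{a\downarrow0}\tau_a$ satisfies
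\[
E\int_\sigma^{\tau_{0+}}h(t,a)\,dt\le E\,\Gamma^a(\sigma)\le EX(\sigma)<\infty\qquad\text{for all } a\in\Qp .
\]
Since $h(t,a)\uparrow\infty$ as $a\downarrow0$, this forces $\tau_{0+}=\sigma$ a.s. Next, the choice $\tau=T$ in (\ref{Gamma}) and Lemma~\ref{estimate} give
\[
EX(\tau_b)=E\,\Gamma^b(\tau_b)\le\phi(b)+\beta\,EX(\tau_b),
\]
so $EX(\tau_b)\to0$ as $b\uparrow\infty$. As $\inf_{t<T}X(t)>0$, almost surely $\tau_b=T$ for all large $b$. For $\sigma=0$ this says that $\lambda$ has bounded paths. We conclude that $(\tau_a,\tau_b]$ increases to $(\sigma,T]$ and that $X(\tau_a)-X(\tau_b)\to X(\sigma)$. Dominated convergence on the left of (\ref{ab}) and monotone convergence on the right give (\ref{rep}).
\end{proof}

Conversely, any solution of (\ref{rep}) solves all the stopping problems (\ref{Gamma}).

\begin{lemma}\label{value}
Let $l$ be a solution of {\rm(\ref{rep})}, let $\lambda:=l/C^o$ and let $z>0$. For each $\sigma\in\U$ the time $\theta:=\inf\{t\in[\sigma,T):\lambda(t)>z\}\wedge T$ is optimal in {\rm(\ref{Gamma})}. Moreover, almost surely, for all $t<T$,
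\begin{equation}\label{threshold}
\Gamma^z_y(t)=X(t)\iff z\le\lambda(t).
\end{equation}
In particular, $l^\star_y$ is the only solution up to indistinguishability.
\end{lemma}

\begin{proof}
By (\ref{rep}) at $\tau$, the conditional expectation in (\ref{Gamma}) equals
\[
E_\sigma\bigg\{\int_{(\sigma,\tau]}h(t,z)\,m(dt)+\int_{(\tau,T]}h(t,M_\tau(t))\,m(dt)\bigg\}.
\]
In both integrals the second argument of $h$ is at most $z\vee M_\sigma(t)$. For $\tau=\theta$ it is equal to $z\vee M_\sigma(t)$, because $M_\sigma\le z$ on $(\sigma,\theta]$ and $M_\sigma=M_\theta>z$ on $(\theta,T]$. Thus $\theta$ is optimal, and
\[
X(\sigma)-\Gamma^z(\sigma)=E_\sigma\int_{(\sigma,T]}\big[h(t,M_\sigma(t))-h(t,z\vee M_\sigma(t))\big]\,m(dt).
\]
The integrand is nonnegative. On $\{\sigma<T,\ \lambda(\sigma)\ge z\}$ it vanishes. On $\{\sigma<T,\ \lambda(\sigma)<z\}$ it is strictly positive on a right neighbourhood of $\sigma$, by upper right-continuity. So (\ref{threshold}) holds at every stopping time, and hence at all times by the section theorem. Letting $z$ run through $\Qp$ gives $\lambda=\lambda_y$.
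\end{proof}

So $l^\star_y$ is the base capacity of \cite{Ch}. We now recover the optimal investment process (cf.\ \cite{Ch}, Theorem 3.7).

\begin{theorem}\label{control}
For $y>0$, the unique maximizer of $\cJ_y$ is the plan $\hat\nu(t)=\int_{[0,t)}\frac{C^o(u)}{f_C(u)}\,d\overline\nu(u)$, where $\overline\nu(0):=0$ and
\begin{equation}\label{nu}
\overline\nu(t):=\sup_{0\le u<t}\Big[\frac{l^\star_y(u)}{C^o(u)}-y\Big]^+,\qquad t\in(0,T].
\end{equation}
\end{theorem}

\begin{proof}
For any $\nu\in\cS$ and $z>y$, let $\theta_z:=\inf\{t:y+\overline\nu(t)>z\}\wedge T$. Then $\{\theta_z<t\}=\{y+\overline\nu(t)>z\}$ for $t\le T$, so $\theta_z\in\U$. The discounted cost of $\nu$ is
\[
\int_{[0,T)}X(t)\,d\overline\nu(t)=\int_y^\infty X(\theta_z)\,dz,
\]
and the discounted profit and scrap value that $\nu$ adds to those of the null plan amount to
\[
\int_{(0,T]}\int_y^{y+\overline\nu(t)}h(t,z)\,dz\,m(dt)=\int_y^\infty\int_{(\theta_z,T]}h(t,z)\,m(dt)\,dz .
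\]
If the first quantity has finite expectation, then so does the second by Lemma~\ref{estimate}, and
\begin{equation}\label{layers}
\cJ_y(\nu)-\cJ_y(0)=\int_y^\infty E\{\eta^z(T)-\eta^z(\theta_z)\}\,dz .
\end{equation}
The plan $\hat\nu$ belongs to $\cS$ by Proposition~\ref{existence}. By Lemma~\ref{value} with $\sigma=0$, each of its times $\theta_z$ minimizes $E\eta^z(\tau)$. In particular $E\eta^z(\theta_z)\le E\eta^z(T)$, so $EX(\theta_z)\le\phi(z)/(1-\beta)$ by Lemma~\ref{estimate}. Thus $\hat\nu$ has finite expected cost, and it maximizes the integrand in (\ref{layers}) for every $z$. By strict concavity of $\tR$, two optimal plans have the same capacity $P\otimes dt$-a.e., so they coincide by left-continuity.
\end{proof}

\begin{remark}
Unlike \cite{Ch}, we allow solutions to vanish. This cannot be avoided when $f_C$ is merely continuous. If $C^o\equiv1$, $T=1$ and $1/f_C(t)=2-\sqrt t$, then at any level $z$ a short delay $t$ costs $O(t)$ and saves at least $\sqrt t$. Hence $l^\star_y(0)=0$.
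\end{remark}

\section{Deterministic coefficients}\label{det}

From now on we add

\medskip\noindent{\bf Assumption-[det]} The coefficients $\mu_C,\sigma_C,f_C,\mu_F,w,r$ do not depend on $\omega$.

\medskip
For $s<T$, let $\{\cF_{s,t}\}_{t\in[s,T]}$ be the augmented filtration of $W(\cdot)-W(s)$, and let $\U_s$ be the set of its stopping times with values in $[s,T]$. The processes $C^s(t):=C^o(t)/C^o(s)$ and $D^s(t):=D(t)/D(s)$, $t\ge s$, are adapted to it, hence independent of $\cF_s$. For a firm with capacity $c>0$ at time $s$, the cost of waiting until $t$ is
\[
\zeta^{s,c}(t):=\int_s^tD^s(u)\,p(u,cC^s(u))\,du+\frac{D^s(t)}{f_C(t)}\ind_{\{t<T\}}
+D^s(T)\,G'(cC^s(T))\ind_{\{t=T\}} .
\]
As in \cite{Ch}, Appendix A, the optimal risk of not investing and the investment exercise boundary are
\begin{equation}\label{v}
v(s,c):=\inf_{\tau\in\U_s}E\,\zeta^{s,c}(\tau),\qquad
\hat y(s):=\sup\Big\{c>0:v(s,c)=\frac1{f_C(s)}\Big\}.
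\end{equation}
Both $\zeta^{s,c}$ and $v(s,c)$ are non-increasing in $c$, and $v(s,c)\le1/f_C(s)$. So $v(s,c)=1/f_C(s)$ for $c<\hat y(s)$, and $v(s,c)<1/f_C(s)$ for $c>\hat y(s)$.

\begin{lemma}\label{markov}
Under Assumption-{\rm[det]}, for each $z>0$, almost surely
\begin{equation}\label{Gv}
\Gamma^z_0(s)=D(s)\,v(s,zC^o(s))\qquad\text{for all } s\in[0,T).
\end{equation}
\end{lemma}

\begin{proof}
Concavity gives $c\,p(t,c)\le\kappa_1+c$, whence
\begin{equation}\label{dom}
0\le\zeta^{s,c}\le T\kappa_1/c+(T+1/k_f)\,\sup D\,\sup(1/D).
\end{equation}
Apply Theorem~\ref{snell} to $\zeta^{s,c}$ in the filtration $\{\cF_{s,t}\}$. It yields a right-continuous submartingale that lies below $\zeta^{s,c}$ and starts from $v(s,c)$. By independence, this is also a submartingale for $\cF_t=\cF_s\vee\cF_{s,t}$. Optional sampling gives
\begin{equation}\label{enlarge}
E\{\zeta^{s,c}(\tau\vee s)\,|\,\cF_s\}\ge v(s,c)\quad\text{for all }\tau\in\U,
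\quad\text{with equality for the optimal }\tau\in\U_s .
\end{equation}
In particular $v(s,c)=\min_{\tau\in\U}E\,\zeta^{s,c}(\tau\vee s)$. On each path, $\zeta^{s,c}(t\vee s)$ is continuous in $(s,c)\in[0,T)\times(0,\infty)$, uniformly in $t\in[0,T]$. Together with (\ref{dom}), this shows that $v$ is continuous.

By (\ref{Gamma}), $\Gamma^z_0(s)/D(s)$ is the essential infimum of the conditional expectations in (\ref{enlarge}) with $c$ replaced by $zC^o(s)$. On the $\cF_s$-measurable event $\{c_1\le zC^o(s)\le c_2\}$ it therefore lies between $v(s,c_2)$ and $v(s,c_1)$. Taking all rational $c_1<c_2$ proves (\ref{Gv}) for fixed $s$. Both sides are right-continuous in $s$, and the lemma follows.
\end{proof}

The next result is not needed for the identification. It only supplies the positivity statement in Corollary~\ref{integral}.

\begin{proposition}\label{positive}
Under Assumption-{\rm[det]}, if $f_C$ is Lipschitz, then $\hat y(s)>0$ for all $s\in[0,T)$.
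\end{proposition}

\begin{proof}
Let $\rho:=\inf\{t\ge s:|C^s(t)-1|\ge\frac12\}\wedge T$ and
\[
\psi(t):=\frac{D^s(t)}{f_C(t)}\Big[1-4\big(C^s(t)-1\big)^2-\frac{t-s}{T-s}\Big].
\]
Then $\psi(s)=1/f_C(s)$, $\psi\le D^s/f_C$ and $\psi(\rho)\le0$. On $[s,\rho]$, $\psi$ is an It\^o process with bounded coefficients. Let the constant $\kappa$ bound the absolute value of its drift. On the same interval $C^s\le\frac32$, and $D^s$ is bounded below by a positive constant. The limit in Assumption-[I] is uniform on $B$ by Dini's theorem, so for small $c>0$ we have $D^s(u)\,p(u,cC^s(u))\ge\kappa$ on $[s,\rho]$. For such $c$ and every $\tau\in\U_s$,
\[
E\,\zeta^{s,c}(\tau)\ge E\{\kappa\,(\tau\wedge\rho-s)+\psi(\tau\wedge\rho)\}\ge\psi(s)=\frac1{f_C(s)} .
\]
Hence $\hat y(s)\ge c$.
\end{proof}

\section{The unifying view, corrected}\label{unify}

We can now compare the base capacity with the investment exercise boundary.

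\begin{theorem}\label{main}
Under Assumptions {\rm[C], [R], [I], [G]} and {\rm[det]}, let $y>0$. Almost surely, for all $t\in[0,T)$,
\begin{itemize}
\item[\rm(i)] $l^\star_0(t)=\hat y(t)$;
\item[\rm(ii)] $l^\star_y(t)\le\hat y(t)$, with equality whenever $yC^o(t)\le\hat y(t)$.
\end{itemize}
Consequently $l^\star_y\vee yC^o=\hat y\vee yC^o$, and the optimal plan {\rm(\ref{nu})} is given by
\[
\overline\nu(t)=\sup_{0\le u<t}\Big[\frac{\hat y(u)}{C^o(u)}-y\Big]^+ .
\]
\end{theorem}

\begin{proof}
By (\ref{lambda}), Lemma~\ref{markov} and the monotonicity of $v(t,\cdot)$,
\[
l^\star_0(t)=\sup\Big\{zC^o(t):z\in\Qp,\ v(t,zC^o(t))=\frac1{f_C(t)}\Big\}=\hat y(t).
\]
By (\ref{hy}) we have $\Gamma^z_y\le\Gamma^z_0\le X$, and $\Gamma^z_y=\Gamma^z_0$ if $z\ge y$. Apply (\ref{threshold}) to the countably many levels $z\in\Qp\cup\{y\}$. It shows that $z\le\lambda_y(t)$ implies $z\le\lambda_0(t)$, and that the converse holds if $z\ge y$. Hence $\lambda_y(t)\le\lambda_0(t)$, with equality if $\lambda_0(t)\ge y$. Multiplying by $C^o(t)$ gives (ii), and the last assertion follows from (ii).
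\end{proof}

Every plan has capacity at least $yC^o(t)$. So $l^\star_y(t)=\hat y(t)$ at all times at which the firm is on or below the boundary. The integral equation of \cite{Ch}, Corollary 5.2, now follows without conditions (\ref{extra}).

\begin{corollary}\label{integral}
Under the assumptions of Theorem~{\rm\ref{main}}, $\hat y$ is the unique upper right-continuous function $b:[0,T)\to[0,\infty)$ such that, for all $s\in[0,T)$,
\begin{equation}\label{inteq}
E\bigg\{\int_s^TD^s(t)\,p\Big(t,\sup_{s\le u<t}b(u)C^u(t)\Big)dt
+D^s(T)\,G'\Big(\sup_{s\le u<T}b(u)C^u(T)\Big)\bigg\}=\frac1{f_C(s)} .
\end{equation}
If $f_C$ is Lipschitz, this solution is strictly positive.
\end{corollary}

\begin{proof}
An upper right-continuous function $b$ is Borel, hence an optional process. Let $\Phi_b(s)$ denote the left side of (\ref{inteq}). By the strong Markov property, on $\{\sigma<T\}$ the conditional law given $\cF_\sigma$ of $C^o(\cdot\vee\sigma)/C^o(\sigma)$ is the law of $C^s(\cdot\vee s)$ at $s=\sigma$. So for $y=0$ and $l=b$, the right side of (\ref{rep}) equals $D(\sigma)\Phi_b(\sigma)$ on $\{\sigma<T\}$. Thus $b$ solves (\ref{inteq}) if and only if it solves (\ref{rep}) with $y=0$. The only solution of the latter is $l^\star_0=\hat y$. Positivity is Proposition~\ref{positive}.
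\end{proof}

In \cite{Ch} equation (\ref{inteq}) is written under the measure with density $C^s(T)e^{\int_s^T\mu_C\,du}$, which replaces $D^s(t)$ by $e^{-\int_s^t(\mu_C+\mu_F)du}$. We finish by showing that the restriction in Theorem~\ref{main}(ii) cannot be dropped.

\begin{example}\label{example}
Let $R(C,L,K)=2\sqrt C+\sqrt L+\sqrt K$ on $[0,\infty)^3$ and $R=-\infty$ elsewhere. Let $w,r$ be constant, and take
\[
G(C)=\log(1+C),\qquad\mu_C=0,\quad\sigma_C=0,\quad\mu_F=1,\qquad f_C(t)=e^{T-t},\qquad T=\log\tfrac32 .
\]
Then $\tR_C=C^{-1/2}$ and $G'=1/(1+C)$, and every hypothesis of \cite{Ch}, Theorem 5.1, holds, including (\ref{extra}). Here $C^o\equiv1$ and $X\equiv\frac23$ on $[0,T)$, so it is optimal to stop either at once or at $T$. Therefore
\[
\Gamma^z_y(0)=\min\Big\{\frac23,\ \frac1{3\sqrt z}+\frac2{3\,(1+(z\vee y))}\Big\},\qquad v(0,z)=\Gamma^z_0(0).
\]
It follows that
\[
\hat y(0)=1,\qquad\text{whereas}\qquad l^\star_y(0)=\Big(\frac{1+y}{2y}\Big)^2<1\quad\text{for every } y>1 .
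\]
The formula in \cite{Ch}, Lemma 3.3, has $y$ in place of $z\vee y$, and for $y>1$ it leads to the same value of $l^\star_y(0)$. For $l^\star_y(0)<z<1$, waiting until $T$ is strictly better than stopping at once, although no time before $T$ is. The last step of the proof of \cite{Ch}, Theorem 5.1, treats this situation as a contradiction.
\end{example}

The failure is not caused by the absence of noise, or by a large initial capacity.

\begin{proposition}\label{always}
Under the assumptions of Theorem~{\rm\ref{main}}, suppose that $G'$ is strictly decreasing. Then for every $y>0$ there is $t\in[0,T)$ with $P\{l^\star_y(t)<\hat y(t)\}>0$.
\end{proposition}

\begin{proof}
Let $c>0$. As $s\uparrow T$, dominated convergence (cf.\ (\ref{dom})) gives
\[
v(s,c)\le E\,\zeta^{s,c}(T)\longrightarrow G'(c)<G'(0)\le\frac1{f_C(T)} .
\]
So $\hat y(s)\le c$ for $s$ near $T$, that is, $\hat y(T-)=0$. We may therefore fix $s<T$ such that $N:=\sup_{s\le u<T}\hat y(u)/C^o(u)$ satisfies $P\{N<y\}>0$.

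Suppose the claim fails. By Theorem~\ref{main}(ii), $l^\star_y(t)=\hat y(t)$ a.s.\ for each $t$. Choose a countable set $H\subset[s,T)$ such that $\{(u,\hat y(u)):u\in H\}$ is dense in the graph of $\hat y$ over $[s,T)$. Almost surely, $l^\star_y=\hat y$ on $H$ and $l^\star_y\le\hat y$ everywhere. As $C^o$ is continuous, $l^\star_y$ and $l^\star_0=\hat y$ then have the same running supremum $M_s$. Subtracting their equations (\ref{rep}) at $\sigma=s$ leaves
\[
E\Big\{D(T)\big[G'\big(NC^o(T)\big)-G'\big((N\vee y)C^o(T)\big)\big]\Big\}=0 .
\]
This is impossible, since $G'$ is strictly decreasing and $P\{N<y\}>0$.
\end{proof}

\appendix
\section{Optimal stopping review}\label{app}

The following classical result is the only one we quote on optimal stopping; see \cite{ElK}, Chapter II, and also \cite{KQ}.

\begin{theorem}\label{snell}
On a compact time interval with a filtration satisfying the usual conditions, let $\zeta$ be an adapted process, right-continuous with left limits, with no upward jumps and with $E\sup|\zeta|<\infty$. Then there is a submartingale $Z\le\zeta$, right-continuous with left limits, such that
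\[
Z(\sigma)=\essinf_{\tau\ge\sigma}E\{\zeta(\tau)\,|\,\cF_\sigma\}
\]
for every stopping time $\sigma$. The infimum is attained at $\tau=\inf\{t\ge\sigma:Z(t)=\zeta(t)\}$.
\end{theorem}

The references treat the maximization of a nonnegative reward of class (D) that is upper semicontinuous in expectation. The form above is obtained with the reward $E\{\sup|\zeta|\,|\,\cF_t\}-\zeta(t)$.

We also use two facts from \cite{DM}, Chapter IV. By the d\'ebut theorem, the first entrance time of an optional set is a stopping time, so the running suprema (\ref{M}) are measurable and $M_0$ is adapted. By the section theorem, two optional sets whose indicators agree a.s.\ at every stopping time are indistinguishable.

\end{document}
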